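# The Multi-State Perfect Phylogeny Problem under the Infinite Alleles Model: Polynomial Time and Few Legal Separators below Mutation Probability One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Perfect Phylogeny Problem* is NP-complete when the number of states is unbounded. Gusfield found that simulated instances are nevertheless easy, even with missing data, and that their partition intersection graphs have few minimal separators. We prove a theorem of this kind for the infinite alleles model.

Fix $p<1/2$ and $q<1$. Evolve any number of independent characters on any binary tree whose edges have mutation probabilities at most $p$, and erase cells independently with probability at most $q$. With high probability there are only polynomially many *legal* minimal separators, and a new exact algorithm finds a perfect phylogeny in polynomial time. The number of states is unrestricted and edges may be arbitrarily short, so the data need not determine the tree. The same holds for trees of bounded mutational height. The exponents are large, but do not depend on the tree. The value $1/2$ is sharp for the separator bound: at $p=1/2$ the number of legal minimal separators can be superpolynomial, and above it the number can be $2^{n^{\Omega(1)}}$ for $n$ taxa.

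**Keywords:** perfect phylogeny, missing data, infinite alleles model, average-case complexity, chordal graphs, minimal separators.

## 1 Introduction and Background

The input to the **Perfect Phylogeny Problem** is an $n$ by $m$ matrix $M$. Its rows are *taxa*, its columns are *characters*, and each column takes at most $k$ values, its *states*. A *perfect phylogeny* is a tree with the taxa as leaves and a state of every character at every vertex, agreeing with $M$ at the leaves, in which each state occupies a connected subtree.

**The Missing-Data (MD) Problem:** Some cells of $M$ are empty. Fill them, without exceeding $k$ states per character, so that the result has a perfect phylogeny, or report that this is impossible.

With complete data the problem is NP-complete [2,14]. It can be solved in time $2^{O(k)}\mathrm{poly}(n,m)$ [1,10], and also in time polynomial for each fixed $m$ [12]. The MD problem is NP-complete already for $k=2$ [14].

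Gusfield [7] solved the MD problem for arbitrary $k$ by an integer program whose variables are the legal minimal separators of a graph $G(M)$, defined in Section 2. On simulated data there were remarkably few separators. He expected the explanation to be probabilistic and tied to the process generating the data. We give such an explanation for the infinite alleles model, the model that motivates multi-state perfect phylogenies.

**The Model.** Let $T$ be an unrooted binary tree whose $n\ge3$ leaves are the taxa. For each character, each edge $e$ is *cut* (mutates) with probability $p_e$, and the cell of each taxon $x$ is erased with probability $q_x$. All choices are independent. The components left by the cuts are the *clusters* of the character. A taxon whose cell is not erased *carries* its cluster, and the clusters carried by some taxon are the states.

**Definition.** Let $f$ be an edge at an internal vertex $u$. A character is *seen from $u$ through $f$* if the cluster of $u$ is carried by a taxon on the far side of $f$. The model is *$\delta$-visible* if this has probability at least $\delta$ for all $u$ and $f$. In particular, $1-p_e\ge\delta$ for all $e$.

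The randomized algorithm of Section 2 receives only $M$, and solves the MD problem correctly on every input.

**Theorem 1.** *For all $\delta>0$ and $a\ge1$ there is a constant $C$ such that, for every $\delta$-visible model and every $m\ge1$, the following hold with probability at least $1-(nm)^{-a}$.*

1. *$G(M)$ has at most $(nm)^C$ legal minimal separators.*
2. *The algorithm finds a perfect phylogeny for $M$ within $(nm)^C$ steps.*

**Corollary 1.** *Suppose all $q_x\le q<1$. The conclusions of Theorem 1 hold in each of the following cases.*

1. *All $p_e\le p<1/2$. Here $C=C(p,q,a)$.*
2. *$p_e=1-e^{-\ell_e}$, and $T$ can be rooted so that the lengths $\ell_e$ sum to at most $\mu$ on each root-to-leaf path. Here $C=C(\mu,q,a)$.*

*Proof.* In the first case take $\delta=(1-2p)(1-q)$. A character is seen through a pendant edge with probability at least $\delta$, and induction from the leaves applies because $(1-p)(2\delta-\delta^2)\ge\delta$. This is the percolation estimate of [13]. In the second case take $\delta=(1-q)e^{-2\mu}$. □

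In the first case a character can have $\Theta(n)$ states. The second case applies to Kingman's coalescent with a fixed mutation rate. Its expected height is bounded independently of $n$, so the polynomial bounds hold with probability $1-\varepsilon$, with an exponent that also depends on $\varepsilon$.

**Theorem 2.** *Fix $p\in[1/2,1)$. There are arbitrarily large models with all $p_e\le p$, no missing data and $m=n^{O(1)}$ in which, with probability tending to one, the number of legal minimal separators is $n^{\Omega(\log n)}$ if $p=1/2$ and $2^{n^{\Omega(1)}}$ if $p>1/2$.*

The closest earlier result is due to Mossel and Steel [13]. If $0<p_{\min}\le p_e\le p<1/2$, then $O(p_{\min}^{-1}\log n)$ characters determine $T$, which can then be found in polynomial time. Theorem 1 needs neither a lower bound on $p_e$ nor a lower bound on $m$. Other reconstruction methods handle short edges by contracting them [6], but a contracted tree need not be a perfect phylogeny. Halperin and Karp [9] treat missing data for two states under a rich data hypothesis.

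For arbitrary $k$, Korhonen [11] gives a $2^n\mathrm{poly}(n,m)$ algorithm, and Gysel [8] gives one that is polynomial in the number of *all* minimal separators. We show in Section 5 that this number can be exponential in our setting, so the first part of Theorem 1 does not yield the second through Gysel's algorithm.

Our results have three limits. The exponent $C$ is very large and does not predict practical running times. The generator in [7] fixes the number of mutations per character, whereas in our model that number is random. Finally, Theorem 2 counts separators and is not a hardness result.

## 2 An Exact Algorithm for the MD Problem for Arbitrary $k$

The *partition intersection graph* $G=G(M)$ has one node for each state of each character. Two states are adjacent if some taxon carries both. A set of states is *legal* if it has at most one state of each character. A *triangulation* is a chordal supergraph on the same nodes, and it is *legal* if all its cliques are.

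**Definition.** Write $N(E)$ for the set of neighbors of $E$ outside $E$. A component $E$ of $G-K$ is *full* if $N(E)=K$. The set $K$ is a *minimal separator* if it has at least two full components. A *potential maximal clique* (PMC) is a maximal clique of some inclusion-minimal triangulation.

**Fact 1** (Buneman's theorem; see [7] for missing data). The MD problem has a solution if and only if $G$ has a legal triangulation, equivalently a tree decomposition with legal bags. A solution can be built from the decomposition in polynomial time.

**Fact 2** [3,4]. A nonempty set $\Omega$ is a PMC if and only if $G-\Omega$ has no full component and any two nonadjacent nodes of $\Omega$ lie in $N(E)$ for some component $E$ of $G-\Omega$. In that case $N(E)$ is a minimal separator for every component $E$. The PMCs of a graph can be listed in time polynomial in its size and its number of minimal separators.

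**Fact 3.** If $H$ is a minimal triangulation of $G$ and $K$ is a clique of $H$, then $G-K$ and $H-K$ have the same components, with the same neighborhoods.

Fact 3 is standard. Deleting the edges of $H$ between different components of $G-K$ leaves a chordal graph, so there are no such edges. Applying this to the clique $N(E)$ gives the claim about neighborhoods.

**Lemma 1 (Assembly).** *There is a polynomial-time procedure which, given a list $\Pi$ of legal sets, either finds a perfect phylogeny or fails. It succeeds if $\Pi$ contains all maximal cliques of some legal minimal triangulation $H$.*

*Proof.* We use the recurrence of [3]. Process the components of $G$ and of the graphs $G-\Omega$, $\Omega\in\Pi$, by increasing size. Call $E$ *good* if some $\Omega\in\Pi$ satisfies $N(E)\subsetneq\Omega\subseteq E\cup N(E)$ and all components of $G[E\setminus\Omega]$ are good. By induction, $G[E\cup N(E)]$ then has a tree decomposition with legal bags, one of which contains $N(E)$. So Fact 1 applies if all components of $G$ are good.

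Suppose $N(E)$ is a clique of $H$. Since $H$ is chordal and $E$ is connected, some $y\in E$ is adjacent in $H$ to all of $N(E)$. By Fact 3, a maximal clique $\Omega$ of $H$ containing $N(E)\cup\{y\}$ lies in $E\cup N(E)$. The components of $G[E\setminus\Omega]$ have their neighborhoods in $\Omega$, so $E$ is good by induction. □

### 2.1 Listing Cliques in Smaller Graphs

**Definition.** For a set $W$ of states, the *torso* $G\langle W\rangle$ has node set $W$. Two nodes are adjacent if $G$ has a path between them with no interior node in $W$.

**Lemma 2.** *Every minimal separator of $G\langle W\rangle$ is a minimal separator of $G$. Every PMC of $G$ contained in $W$ is a PMC of $G\langle W\rangle$.*

*Proof.* Let $K\subseteq W$. The components of $G\langle W\rangle-K$ are the nonempty sets $E\cap W$, where $E$ is a component of $G-K$, and the neighborhood of $E\cap W$ in the torso is $N(E)$. If $E\cap W$ is empty, then $N(E)$ is a clique of the torso. Both claims follow, the second by Fact 2. □

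To *scan* $W$ is to list the PMCs of $G\langle W\rangle$ and add to $\Pi$ those that are legal PMCs of $G$. The cost is polynomial in $nm$ and the number of minimal separators of $G$ inside $W$. For a legal set $S$, put
$$W(S)=\{y: S\cup\{y\}\text{ is legal}\}.$$

The algorithm runs three procedures in lockstep and returns the first answer.

**Procedure A.** Start with one *seed*, the set $Q$ of states carried by the first taxon. For each seed $S$, scan $W(S)$. For each set $\Omega$ so found and each component $E$ of $G-\Omega$, make $N(E)$ a seed. When no new seeds remain, apply Lemma 1. If it fails, answer "no".

**Procedure B.** Repeat the following round until Lemma 1 succeeds. Put each state into a set $R$ independently with probability $1/2$, scan the complement of $R$, and apply Lemma 1 to all sets found so far. This is a use of random separation [5].

**Procedure C.** Apply Lemma 1 to the list of all legal sets, of which there are at most $(n+1)^m$. If it fails, answer "no".

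**Theorem 3.** *The algorithm halts with a correct answer on every input.*

*Proof.* Procedure A halts, so it suffices to show that it lists all maximal cliques of any legal minimal triangulation $H$. By Lemma 2, it lists every such clique that contains a seed. One of them contains $Q$.

Suppose $\Omega$ is listed and $\Omega'$ is its neighbor in a clique tree of $H$. By Fact 3, $\Omega'\setminus\Omega$ lies in one component $E$ of $G-\Omega$. Since $\Omega\cap\Omega'$ separates $\Omega'\setminus\Omega$ from $\Omega\setminus\Omega'$, the seed $N(E)$ is contained in $\Omega'$. Hence $\Omega'$ is listed. □

### 2.2 The States That a Seed Excludes

From now on $M$ is generated on $T$. We root $T$ at a leaf $r$.

**Definition.** A *fork* $\varphi$ is an internal vertex $w$ together with two of its edges. A character *fires* at $\varphi$ if it is seen from $w$ through both edges. The set $R_\varphi$ consists of all states of firing characters, except the states whose clusters contain $w$.

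There are fewer than $3n$ forks.

**Lemma 3.** *If $S$ is $Q$ or a legal minimal separator, then $W(S)\cap R_\varphi=\emptyset$ for some fork $\varphi$.*

*Proof.* It suffices to find a fork such that $S$ contains the state at $w$ of every firing character. For $Q$, take a fork that uses the pendant edge of the first taxon.

Otherwise, label each taxon by the component of $G-S$ whose states it carries, using a new label if there is none. At least two labels occur, and a state carried by differently labeled taxa lies in $S$. We need a fork whose two edges lead to uniformly labeled subtrees with different labels. Take a lowest internal vertex with two labels below it, and its two downward edges. If there is no such vertex, take a fork that uses the pendant edge of $r$. □

Procedure A is therefore fast if few minimal separators avoid $R_\varphi$, and a round of Procedure B is fast if few avoid $R$.

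## 3 Describing Minimal Separators on the Tree

### 3.1 Tangles

**Definition.** A state *spans* an edge of $T$ if it is carried on both sides of the edge. Let $K$ be any set of states. An edge is *shared* if it is spanned by states from two different components of $G-K$. A *tangle* of $K$ is a maximal subtree consisting of one or more shared edges.

A taxon carries states from at most one component of $G-K$. Hence pendant edges are not shared, and tangles contain only internal vertices. For a component $E$, let $T_E$ be the subtree connecting the taxa that carry states of $E$. Since $E$ is connected, the edges of $T_E$ are exactly those spanned by states of $E$.

Given a tangle $Z$, we color the taxa. Each component of $T-V(Z)$, called a *branch*, is joined to $Z$ by one edge, which is not shared. If that edge lies in some $T_E$, all taxa of the branch get color $E$. Otherwise they all get one new color.

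**Lemma 4.** *The coloring has the following properties.*

1. *A state carried by taxa of two colors lies in $K$.*
2. *If $T_E$ contains an edge of $Z$, then every taxon in $T_E$ has color $E$.*
3. *Every edge of $Z$ is spanned by two states that are each carried by a single color, these two colors being different.*

*Proof.* A state of $E$ carried in two branches spans both joining edges, so both branches have color $E$. This proves (1). In (2), $T_E$ contains the joining edge of the taxon's branch. Statement (3) follows from (2). □

### 3.2 Blocks and Frames

Put
$$L=\ln(nm),\qquad t=\lceil 8\delta^{-3}\ln m\rceil,\qquad \tau=m^{-3/5}.$$
Until Section 4.4 we assume $m\ge m_0$, where $m_0$ is a sufficiently large constant depending only on $\delta$. An edge is *long* if $p_e>\tau$ and *short* otherwise.

We partition the internal vertices of $T$ into *blocks*, working upward. At a vertex $v$, join $v$ to the unfinished sets of its children. Declare the result a block if it has at least $t$ vertices, if the edge above $v$ is long, or if $v$ is adjacent to $r$. This partition does not depend on the data.

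A block is connected, has fewer than $2t$ vertices, and has only short edges inside it. It has one *top edge* leading upward. Its *exits* are the edges leaving it downward, and a block with $j$ vertices has $j+1$ exits. The blocks form a rooted tree. "Seen through an exit" will mean seen from its upper end.

**Definition.** A *frame* $F$ is a connected set of blocks together with a family of disjoint *chutes*. A chute is a descending path of $t$ blocks, excluding the highest block of $F$, each of which has exactly one child in $F$. Blocks outside chutes are *ordinary*. The chutes and the ordinary blocks are the *members* of $F$. They form a rooted tree, and their number is the *size* of $F$. An exit of a block of $F$ is *free* if it does not lead to another block of $F$.

The *plain frame* of a tangle $Z$ consists of the blocks that meet $Z$, with no chutes. Every edge joining two of these blocks lies in $Z$. The taxa below a free exit lie in one branch, so each free exit has a color. The taxa above the highest block also lie in one branch.

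A *run* is a maximal descending path of blocks of the plain frame, excluding the highest, in which each block has exactly one child in the frame and all free exits have the same color. Runs are disjoint. In each run, set aside the first and last blocks and group the others, from the top, into as many chutes as possible. The result is the *reduced frame* of $Z$. A run contains at most $t+1$ ordinary blocks, including its first and last.

**Definition.** Let a chute have top edge $e$, and let $e'$ be the exit of its last block that is not free. A character *passes* the chute if the upper ends of $e$ and $e'$ lie in one cluster, and that cluster is carried below no free exit of the chute.

Every chute of a reduced frame is passed by a character that is also seen through $e'$. Indeed, by Lemma 4(3), $e$ is spanned by a state whose color differs from that of the run. Below $e$, this state can be carried only below $e'$.

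**Lemma 5.** *Let $s_0\ge1$. At most $n^2m^{O(s_0)}$ minimal separators have the property that each of their tangles has a plain or reduced frame of size at most $s_0$. The implied constant depends only on $\delta$.*

*Proof.* Let $K$ be such a separator, with full components $D$ and $E$. We first find a set $Y$ of taxa containing all taxa of $T_D$ and none of $T_E$. If these trees are disjoint, take one side of an edge between them. Otherwise they meet at an internal vertex, where each has degree at least two. They then share an edge, which lies in a tangle $Z$. By Lemma 4(2), we can take $Y$ to be the taxa of color $D$.

Let $\partial Y$ be the set of states carried both inside and outside $Y$. Then $K\subseteq\partial Y$ and $D\cap\partial Y=\emptyset$. So $D$ is one of the at most $n$ components of $G-\partial Y$, and $K=N(D)$. It remains to count the sets $Y$.

There are fewer than $4n$ sides of edges. A set $Y$ arising from a frame of size $s$ is determined by the following data:

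- the highest block ($n$ choices), the shape of the tree of members ($4^s$), and which members are chutes ($2^s$);
- for each child of an ordinary block, the exit leading to it ($2t$ choices);
- for each chute, a passing character seen through $e'$ ($m$ choices);
- one bit, indicating membership in $Y$, for each free exit of an ordinary block, for each chute, and for the taxa above the highest block.

The top edge of a chute and the chosen character determine the chute, because in each of its blocks the state is carried below exactly one exit. Since $2^{2t}=m^{O(1)}$, there are $nm^{O(s)}$ choices in all. □

## 4 Large Frames Are Unlikely

We use a contour-counting argument in the style of Peierls. For a frame $F$ with $h$ chutes, define
$$\omega(F)=m^h\Pr[\text{every chute of }F\text{ is passed by some character}].$$
Passing a chute depends only on the top edges and inner edges of its blocks, its free exits, and the subtrees below those exits. Different chutes are therefore independent. They are also independent of the corresponding parts of ordinary blocks.

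**Lemma 6.** *The sum of $\omega(F)$ over all frames of size $s$ is at most $n(16t)^s$.*

*Proof.* Consider one character, and let $\sigma(f)$ be the probability that it is seen through the downward edge $f$. Take a block, not adjacent to $r$, with top edge $e$. For each exit $f$, let $g(e,f)$ be the probability that the upper ends of $e$ and $f$ lie in one cluster, and that this cluster is carried below no other exit.

The cluster of the upper end of $e$ is carried below two specified exits with probability at least $\delta(1-2t\tau)\delta^2\ge\delta^3/2$. So the probability that it is carried below exactly one exit is
$$\sum_f g(e,f)\sigma(f)\le\sigma(e)-\delta^3/2\le(1-\delta^3/2)\,\sigma(e).$$
The probability of passing a chute is the product of the values $g$ along it. Iterate the inequality $t$ times and use $\sigma\ge\delta$. Summed over all chutes with a given top edge, and over their final exits, the passing probabilities total at most $\delta^{-1}(1-\delta^3/2)^t\le m^{-2}$.

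Allowing any of the $m$ characters, and including the factor $m$ in $\omega$, the choices for a chute contribute at most $1$. The remaining choices are those in the first two items in the proof of Lemma 5. □

**Definition.** Let $\lambda$ be the number of ordinary blocks of $F$, other than the highest, whose top edge is long. A frame of size $s$ is *short* if $\lambda\le s/200$ and *long* otherwise.

### 4.1 Short Frames

Where edges are short, clusters are large, and states of different colors have difficulty avoiding each other.

**Lemma 7.** *Let $F$ be a short frame of size $s\ge100$. The probability that $F$ is the plain or reduced frame of a tangle of some set $K$ is at most $\omega(F)m^{-s/200}$.*

*Proof.* All chutes must be passed, which settles the case $h\ge s/200$. Assume $h<s/200$.

Call an ordinary block a *unit* if it has at least $t$ vertices and at most three children in $F$. A unit has at least $t-2$ free exits. At most $\lambda+1$ ordinary blocks have fewer than $t$ vertices, and fewer than $s/4$ have four or more children. So there are at least $s/2$ units.

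The vertices of the ordinary blocks, with the short edges among them, form a forest of at most $1+h+\lambda\le1+s/100$ trees. Contract each unit to a vertex. Every vertex now has at most three children. Working upward, detach a subtree as soon as it contains at least three units. Each detached *piece* has between three and seven units, and at most two units per tree are left over. The number of pieces is at least $(s/2-2-s/50)/7\ge s/16$.

Undo the contractions. The pieces have fewer than $2ts$ vertices in total, so at least $s/32$ of them have at most $64t$ vertices. Keep only these. They depend on $F$ and not on the data.

Call a piece *faulty* if either of the following holds:

- some character cuts two of its edges;
- for one of its units and some two characters, there is no free exit of the unit through which both are seen.

A piece is faulty with probability at most
$$m(64t\tau)^2+7m^2(1-\delta^2)^{t-2}\le m^{-1/6}.$$
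These events are independent of each other and of the chutes. It therefore suffices to show that if $F$ comes from a tangle $Z$, then every piece is faulty.

Suppose a piece is not faulty, and choose three of its units. In the contracted piece, at least two of them, say $U_1$ and $U_2$, are leaves of the subtree connecting all three. Let $U_3$ be the third. For $i=1,2$, let $e_i$ be the edge of this subtree at $U_i$. It separates $U_i$ from the other two units. It joins two blocks of $F$, so it lies in $Z$.

Each character cuts at most one edge of the piece. Hence the cluster of a state spanning $e_i$ contains either all of $U_i$ or all of the other two units. Moreover, two single-colored states whose clusters contain the same unit are carried below a common free exit, so they have the same color.

Apply Lemma 4(3) at $e_1$. We obtain states $\alpha$ and $\beta$ of different colors, with $U_1$ in the cluster of $\alpha$ and $U_2\cup U_3$ in the cluster of $\beta$. Applying it at $e_2$ gives a single-colored state whose cluster contains $U_1\cup U_3$. This state has the color of both $\alpha$ and $\beta$, a contradiction. □

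### 4.2 Long Frames and Randomly Excluded States

A long frame tends to force many different states into $K$. Let $R$ be the random set of Procedure B.

**Lemma 8.** *Let $F$ be a long frame of size $s$. The probability that $F$ is the reduced frame of a tangle of some set disjoint from $R$ is at most $\omega(F)m^{-s}$.*

*Proof.* Deleting the $\lambda$ long top edges counted above divides the blocks of $F$ into a rooted tree of *parts*. Discard the root part, leaving $\lambda$ parts. Put $t'=t+2$. A *group* is either a childless part, or a descending chain of $t'$ parts that each have exactly one child.

There are $J\ge\lambda/(10t')$ disjoint groups. To see this, let $z$ be the number of childless parts, and assume $z<\lambda/(10t')$. At least $\lambda-2z$ parts have one child, and they form at most $2z$ maximal chains. These contain at least $(\lambda-2z)/t'-2z\ge\lambda/(10t')$ disjoint groups. Fix the groups as a function of $F$.

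Suppose $F$ is the reduced frame of a tangle of $K$. We claim that every group has an *anchor*: two free exits of different colors, belonging to one ordinary block or to two adjacent ordinary blocks of the group.

If the group contains a block with no child in $F$, apply Lemma 4(3) to the top edge of that block. Otherwise the group is a path of blocks with one child each. It has at least $t+2$ ordinary blocks, so it does not lie in one run. Thus it contains either a block with free exits of two colors, or the last and first blocks of two consecutive runs. These blocks are ordinary, which proves the claim.

There are at most $2^s(8t^2)^s$ ways to select a candidate anchor in every group. Fix a selection. For each group and each character, consider the event that

- the top edge of the group is cut,
- the path between the upper ends of the two selected exits is uncut, and
- the character is seen through both exits.

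This has probability at least $\tau\cdot\delta(1-4t\tau)\cdot\delta^2\ge\tau\delta^3/2$. The $mJ$ events are independent of each other and of the chutes.

Each event that occurs gives a state carried below both exits. If the selected pairs are anchors, this state lies in $K$ by Lemma 4(1). Different events give different states, since a path between two groups contains the top edge of at least one of them. The probability that none of these states falls in $R$ is at most $(1-\tau\delta^3/4)^{mJ}$. The required probability is therefore at most
$$\omega(F)\,(16t^2)^s\exp\!\left(-\frac{\delta^3m^{2/5}s}{8000\,t'}\right)\le\omega(F)m^{-s}.\qquad\square$$

### 4.3 Long Frames and States Excluded by a Seed

The set $R_\varphi$ depends on the data, so it needs a separate argument.

**Lemma 9.** *For every $b\ge1$ there is $C_1=C_1(\delta,b)$ with the following property. Let $m\ge C_1L$ and $s_0\ge1200$. Except with probability $(nm)^{-b}+3n^2m^{-s_0}$, there is no fork $\varphi$ for which a set disjoint from $R_\varphi$ has a tangle whose plain frame is long and of size greater than $s_0$.*

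*Proof.* Fix a fork $\varphi$ at $w$ and a subtree $Z$ of internal vertices. Direct $T$ away from $w$. Partition the edges of $Z$ not incident with $w$ into directed paths $P_1,\dots,P_J$ that end at distinct leaves $w_j$ of $Z$. The two edges leaving $w_j$ form a fork $\psi_j$.

For one character, let $\pi_j$ be the probability that it cuts an edge of $P_j$. Let $A_j$ be the event that it does so and also fires at $\psi_j$. The events $A_j$ are independent, and $\Pr[A_j]\ge\delta^2\pi_j$. Let $X$ count those that occur, let $\nu=\mathbb E X$, and let $\Phi$ be the event that the character fires at $\varphi$.

Suppose $Z$ is a tangle of a set $K$ disjoint from $R_\varphi$. By Lemma 4(3), the two branches at $w_j$ have different colors. So on $A_j$, the state at $w_j$ lies in $K$, and its cluster misses $w$. Consequently *no character satisfies both $\Phi$ and $X>0$*.

We have $\Pr[\Phi\cap A_j]\ge\delta^3\Pr[A_j]$. Indeed, let $v$ be the neighbor of $w$ toward $P_j$. If $wv$ is not an edge of $\varphi$, the two events are independent. Otherwise $\Phi$ holds whenever $wv$ is uncut, the character is seen from $v$ through the edge leading toward neither $w$ nor $w_j$, and it is seen through the other edge of $\varphi$. These three conditions are independent of each other and of $A_j$.

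Thus $\mathbb E[X\mathbf 1_\Phi]\ge\delta^3\nu$, while $\mathbb E X^2\le\nu+\nu^2$. The Cauchy–Schwarz inequality gives the first bound below. The second follows from $\Pr[X=0]\le e^{-\nu}$ and $\Pr[\Phi]\ge\delta^2$:
$$\Pr[X=0\mid\Phi]\le\min\left\{1-\frac{\delta^6\nu}{1+\nu},\ \frac{e^{-\nu}}{\delta^2}\right\}\le e^{-\gamma_0\nu}.$$
Here $\gamma_0>0$ depends only on $\delta$; use the first bound for $\nu\le1+4\ln(1/\delta)$ and the second otherwise.

Now condition on the set of characters that fire at $\varphi$. With $\gamma=\gamma_0\delta^4/2$ we obtain
$$\Pr\big[\text{at least }\delta^2m/2\text{ characters fire at }\varphi,\text{ and all of them have }X=0\big]\le\exp\Big(-\gamma m\sum_j\pi_j\Big).\tag{1}$$
The same calculation applies to a single path.

We exclude two events. The first is that fewer than $\delta^2m/2$ characters fire at some fork, which has probability at most $3ne^{-\delta^2m/8}$. The second is that the event in (1) occurs for some fork and some single path with $\pi_j\ge1/2$, which has probability at most $3n^3e^{-\gamma m/2}$. For $C_1$ large, the total is at most $(nm)^{-b}$.

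Only subtrees $Z$ with all $\pi_j<1/2$ remain. For these, $\pi_j\ge\frac12\sum_{e\in P_j}p_e$. If the plain frame of $Z$ is long and has size $s\ge1200$, then
$$\sum_j\pi_j\ge(\lambda-3)\tau/2\ge s\tau/800.$$
At most $n(16t)^s2^{2ts}$ subtrees have a plain frame of size $s$. By (1), their total contribution over all forks is at most
$$3n^2(16t\cdot4^t)^s\exp(-\gamma m^{2/5}s/800)\le3n^2m^{-s}.$$
Summing over $s>s_0$ completes the proof. □

### 4.4 Proof of Theorem 1

If $m<m_0$, there are at most $(n+1)^{m_0}$ legal sets, and Procedure C runs in polynomial time. So assume $m\ge m_0$.

For $b\ge1$ put $s_b=\lceil1200(b+2)L/\ln m\rceil$. Since $L\ge\ln m$, the bound of Lemma 5 at $s_0=s_b$ is polynomial in $nm$. We may assume $16t\le m^{1/400}$, so Lemma 6 gives
$$\sum_{F\text{ of size }s>s_b}\omega(F)m^{-s/200}\le n\sum_{s>s_b}m^{-s/400}\le(nm)^{-b}.\tag{2}$$
Let $C_1$ be the constant of Lemma 9 for $b=a+1$.

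*Case 1: $m\ge C_1L$.* Take $b=a+1$, and apply Lemma 7, (2) and Lemma 9. Except with probability $3(nm)^{-a-1}\le(nm)^{-a}$, every tangle of every set avoiding some $R_\varphi$ has a plain frame of size at most $s_b$. By Lemma 5, only polynomially many minimal separators avoid some $R_\varphi$.

By Lemma 3, these include all legal minimal separators, and all minimal separators inside $W(S)$ for every seed $S$. Every seed other than $Q$ is a legal minimal separator, by Fact 2. So Procedure A makes polynomially many scans, each in polynomial time.

*Case 2: $m<C_1L$.* Now $2^m\le(nm)^{C_1}$. Put $\rho=\lceil2^m(a+2)L\rceil$, and choose a constant $b$ with $\rho(nm)^{-b}\le(nm)^{-a-1}$. Call the pair $(M,R)$ *bad* if some set avoiding $R$ has a tangle whose reduced frame has size greater than $s_b$. By Lemmas 7 and 8 and (2), this has probability at most $(nm)^{-b}$.

Given $M$, any legal set avoids $R$ with probability at least $2^{-m}$. Hence the probability that some legal set has such a tangle is at most $2^m(nm)^{-b}\le(nm)^{-a-1}$. Outside this event, Lemma 5 bounds the number of legal minimal separators.

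Except with probability $(nm)^{-a-1}$, none of the first $\rho$ rounds of Procedure B produces a bad pair. Each of these rounds then takes polynomial time, by Lemma 5.

Finally, fix a legal minimal triangulation, which exists because $M$ was generated on $T$. It has at most $nm$ maximal cliques. By Lemma 2, each round finds any given one with probability at least $2^{-m}$. So all are found within $\rho$ rounds, except with probability $nm\,e^{-(a+2)L}=(nm)^{-a-1}$. Lemma 1 then succeeds. The three failure probabilities sum to at most $(nm)^{-a}$. □

## 5 Lower Bounds on the Number of Separators

Both constructions use the same observation. Let $Y$ be a nonempty proper set of taxa. Suppose that the states carried only inside $Y$ form a connected subgraph of $G$, that every taxon of $Y$ carries one of them, and that the same holds for the complement of $Y$. Then these two sets of states are full components of $G-\partial Y$, so $\partial Y$ is a minimal separator.

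*Proof of Theorem 2.* Take a binary *core* tree with $N$ leaves, and replace each leaf by the root of a complete binary tree of depth $d$. Call these subtrees $T_1,\dots,T_N$, so that $n=N2^d$. The internal edges of the core have $p_e=0$, and all other edges have $p_e=p$. Each character has one *central* cluster, containing the internal vertices of the core.

Let $x_d$ be the probability that the central cluster is carried in a given $T_i$. Then
$$x_0=1-p,\qquad x_{j+1}=(1-p)(2x_j-x_j^2).$$
If $p=1/2$, then $1/x_{j+1}\ge1/x_j+1/2$, so $x_d\le2/(d+4)$. In this case take $N=d^2$. If $p>1/2$, then $x_d\le(2-2p)^d/2$, and we take $N=\lceil(2-2p)^{-d}\rceil$. In both cases $x_d\le1/2$ and $Nx_d\le2d$.

Fix taxa $u\in T_i$ and $v\in T_j$, allowing $i=j$. The probability that the central cluster is carried by both, and by no taxon outside $T_i\cup T_j$, is at least
$$(1-p)^{2d+2}(1-x_d)^N\ge(1-p)^{2d+2}\,4^{-2d}\ge n^{-c}$$
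for a constant $c=c(p)$. Take $m=\lceil n^{c+1}\rceil$. With probability at least $1-n^2e^{-n}$, every pair $u,v$ has such a state.

Let $Y$ be the set of taxa in a nonempty proper subfamily of the $T_i$. By the observation, $\partial Y$ is a minimal separator. It contains only central states, so it is legal. A state carried in exactly $T_i$ and $T_j$ lies in $\partial Y$ precisely when $Y$ separates these two subtrees. Hence we obtain $2^{N-1}-1$ distinct legal minimal separators. Finally, $N=\Theta(\log^2n)$ when $p=1/2$, and $N=n^{\Omega(1)}$ when $p>1/2$. □

The restriction to legal separators in Theorem 1 is also necessary.

**Theorem 4.** *Let $T$ be a caterpillar with an even number $n$ of leaves, all $p_e=1/4$, and no missing data. If $m\ge c\ln n$ for a sufficiently large constant $c$, then with probability tending to one, $G(M)$ has at least $2^{n/2-1}$ minimal separators.*

*Proof.* Number the taxa along the spine. For $0<|i-j|\le3$, a character has a state carried by exactly $i$ and $j$ with probability bounded below by a positive constant. So with probability tending to one, every such pair has such a state.

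Let $Y$ contain exactly one taxon from each pair $\{2i-1,2i\}$. Consecutive elements of $Y$ differ by at most three, and the same is true of its complement. By the observation, $\partial Y$ is a minimal separator. The states of the pairs $\{i,i+1\}$ show that $\partial Y$ determines $Y$ up to complementation. □

On these instances, any method that first lists all minimal separators takes exponential time, while the algorithm of Section 2 takes polynomial time with high probability. Whether some algorithm is polynomial with high probability on all trees when $p\ge1/2$ remains open.
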